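\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{An elementary proof of a data-driven safety guarantee for stochastic systems with unknown additive noise distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mathiesen, Romao, Calvert, Laurenti and Abate showed that a linear program built from $N$ independent noise samples gives, with high confidence, a lower bound on the probability that a stochastic system stays safe for $K$ steps. Their proof rests on scenario theory and a supermartingale inequality. We prove the same guarantee, with the same confidence, using neither. A non-trivial solution of the program keeps safe every $K$-step trajectory driven by the samples. Cutting the data into blocks of length $K$ therefore shows that a false certificate requires $\lfloor N/K\rfloor$ independent simulations to succeed. For $N\geq K$, with the initial set and the constraint tightening fixed before sampling, this gives a confidence that is independent of the class of barrier functions. The remaining case $N<K$ follows from Helly's theorem. We also give a four-line proof of the associated chance-constrained inner approximation, with the optimal tightening constant.
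\end{abstract}

\section{Introduction}
\label{sec:intro}

A safety certificate for a stochastic system must often be computed from samples, because the law of the noise is unavailable. The same samples then serve both to choose the certificate and to justify it, and a proof has to exclude overfitting. This paper asks how much theory is needed to do so.

Stochastic Barrier Functions (SBFs) bound the probability of leaving a safe set by means of a supermartingale inequality \cite{Kushner}. Mathiesen et al.\ \cite{Source}, extending \cite{Conference}, synthesise a piece-wise affine SBF from noise samples by linear programming. Their final result \cite[Corollary~1]{Source} states that one minus the optimal value of this program is a lower bound on the safety probability, with a confidence given by a binomial tail. The proof has four stages. Strong duality identifies the linear program with a scenario program. The theorem of Campi and Garatti \cite{CG} shows that its optimiser satisfies a chance constraint. An inner approximation \cite[Theorems~1 and~2]{Source} turns the chance constraint into a bound on an expectation. Finally, the supermartingale inequality turns that bound into safety. Most of the difficulty lies in \cite{CG}, which solves a moment problem for fully supported programs and then reduces the general case to that one.

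Recent treatments of the scenario bound \cite{CalA}, \cite{CalB} still analyse the violation probability of the optimiser and the subsamples that determine it. Closest to our subject, Wu et al.\ \cite{Wu} point out that the method of \cite{Source} resembles the use of robust barrier functions. They obtain multi-step guarantees for such functions from scenario theory, with a sample size that grows with the number of parameters. In other settings, that growth has been avoided by splitting the data \cite{Hong} or by using margins \cite{Lauer}.

Our proof never asks whether the barrier function generalises to unseen noise. It uses the barrier only on the samples from which it was computed, and compares the certificate with a Monte Carlo experiment on those samples. The contributions are as follows.
\begin{itemize}
\item We prove \cite[Corollary~1]{Source} for every sample size and horizon, without scenario theory, martingales, strong duality or uniqueness of the optimiser (Theorem~\ref{thm:main}).
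\item When there are at least $K$ samples, the argument applies to arbitrary barrier functions that satisfy the tightened sample constraints. The resulting confidence does not involve their number of parameters (Theorem~\ref{thm:replay}).
\item Although our route bypasses \cite[Theorems~1 and~2]{Source}, we prove both from one pointwise inequality, with a smaller and optimal tightening (Theorem~\ref{thm:inner}).
\end{itemize}

The ingredients are classical. Induction along a trajectory is the discrete-time form of the deterministic barrier argument \cite{PJ}. Estimating the chance that independent simulations all succeed is standard in randomised verification \cite{TBD}, \cite{Akella}. Disjoint blocks appear in Hoeffding's treatment of $U$-statistics \cite{Hoeffding}, and Helly's theorem was applied to sampled programs in \cite{CC}. To our knowledge, they have not previously been combined to prove this guarantee.

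Section~\ref{sec:problem} states the problem, and Sections~\ref{sec:prelim} and~\ref{sec:sbf} collect the background. Section~\ref{sec:inner} proves the inner approximation. Section~\ref{sec:data}, which is independent of it, proves the safety guarantee.

\section{Problem formulation}
\label{sec:problem}

Consider the system
\begin{equation}
\label{eq:system}
x(k+1)=f(x(k))+\eta(k),\qquad x(0)=\bar x,
\end{equation}
where $f:\R^n\to\R^n$ is Borel measurable and the $\eta(k)$ are independent copies of a random vector $\eta$ with unknown law. In \cite{Source}, $f$ is Lipschitz and $\eta$ has a density, but we need neither property. A Borel safe set $X_s$, a non-empty initial set $X_0$ and an integer horizon $K\geq1$ are fixed before any data are drawn.

\begin{defi}[Probabilistic safety]
A trajectory is \emph{safe} if $x(1),\dots,x(K)\in X_s$. We write $\zeta(\bar x)$ for the probability that the trajectory of \eqref{eq:system} from $\bar x$ is safe, and set $\zeta=\inf_{\bar x\in X_0}\zeta(\bar x)$.
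\end{defi}

\begin{prob}
Given a list $D=(w_1,\dots,w_N)$ of $N\geq1$ independent copies of $\eta$, compute a number that is at most $\zeta$ with high probability over $D$.
\end{prob}

\paragraph*{Approach}
The number $\zeta$ is unknown, but it is not random. If it is small enough for a certificate to be false, we can fix a bad initial state without looking at the data. We then show that the data are likely to drive the system out of the safe set from that state, in which case no certificate exists.

\section{Preliminaries}
\label{sec:prelim}

Let $P=\{x:Hx\leq h\}$ be a polyhedron, and let $g,g'$ be affine functions with $g(x)-g'(x)=a^\top x+a_0$. We write
\[
g\preceq_P g'\quad\text{if there is }\lambda\geq0\text{ with }H^\top\lambda=a\text{ and }h^\top\lambda+a_0\leq0 .
\]
This condition is convex in $(a,a_0)$. It implies $g\leq g'$ on $P$, since $a^\top x=\lambda^\top Hx\leq\lambda^\top h\leq-a_0$ for $x\in P$.

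The only theorem that we quote is the following. It is used only when $N<K$.

\begin{prop}[Helly \cite{Helly}]
\label{prop:helly}
If a finite family of at least $m+1$ convex subsets of $\R^m$ has empty intersection, then some $m+1$ of its members have empty intersection.
\end{prop}

\section{Stochastic barrier functions}
\label{sec:sbf}

\begin{defi}[Stochastic Barrier Function]
A measurable function $B:\R^n\to[0,\infty)$ is an SBF with constants $\gamma,c\geq0$ if
\begin{gather}
B\leq\gamma\ \text{ on }X_0,\qquad B\geq1\ \text{ on }\R^n\setminus X_s,\label{eq:levels}\\
\EE\,B(f(x)+\eta)\leq B(x)+c\quad\text{for all }x\in X_s.\label{eq:mean}
\end{gather}
\end{defi}

The program (BP) of \cite{Source} minimises $\gamma+cK$ over such triples $(B,\gamma,c)$. Condition \eqref{eq:mean} cannot be checked without the law of $\eta$. One therefore fixes a tightening $\xi\geq0$ before sampling and imposes, for individual noise values $w$, the inequality
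\begin{equation}
\label{eq:step}
B(f(x)+w)+\xi\leq B(x)+c\quad\text{for all }x\in X_s.
\end{equation}

\section{The inner chance-constrained approximation}
\label{sec:inner}

The next statement contains \cite[Theorem~2]{Source}, and the choice $F(x)=\{f(x)\}$ gives \cite[Theorem~1]{Source}. Both are stated there under the stronger requirement $\xi\geq M\epsilon/(1-\epsilon)$.

\begin{theorem}
\label{thm:inner}
Let $\epsilon\in(0,1)$, $M\geq1$ and $\xi\geq M\epsilon$, and let $F$ be a set-valued map with $f(x)\in F(x)$ on $X_s$. Suppose that a measurable $B:\R^n\to[0,M]$ and $\gamma,c\geq0$ satisfy \eqref{eq:levels} and
\begin{equation}
\label{eq:chance}
\PP\{B(y+\eta)+\xi\leq B(x)+c\ \text{ for all }x\in X_s,\ y\in F(x)\}\geq1-\epsilon .
\end{equation}
Then $(B,\gamma,c)$ is feasible for \textup{(BP)}.
\end{theorem}

\begin{proof}
Fix $x\in X_s$, and put $Y=B(f(x)+\eta)$ and $t=B(x)+c-\xi$. By \eqref{eq:chance}, $\PP\{Y>t\}\leq\epsilon<1$. As $Y\geq0$, this forces $t\geq0$. Hence $Y\leq t+M\mathbf 1_{\{Y>t\}}$, and so $\EE Y\leq t+M\epsilon\leq B(x)+c$.
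\end{proof}

The separation of good from bad noise is already in \cite{Source}. Observing that $t\geq0$ removes both the subsequent algebra and the factor $1/(1-\epsilon)$. Since $x$ is fixed first, the proof also works when \eqref{eq:chance} is read as an inner probability, so no measurability argument for that event is required.

\section{Data-driven safety certificates}
\label{sec:data}

\subsection{Replaying the samples}

\begin{defi}[Certificate]
Let $W$ be a non-empty list of noise values. A \emph{certificate for $W$} is a triple $(B,\gamma,c)$, with $B:\R^n\to[0,\infty)$, $\gamma,c\geq0$ and $\gamma+cK<1$, that satisfies \eqref{eq:levels}, and satisfies \eqref{eq:step} for every $w\in W$. It is \emph{false} if $\zeta<1-(\gamma+cK)$.
\end{defi}

Certificates have two deterministic properties.

\begin{lemma}
\label{lem:path}
If $(B,\gamma,c)$ is a certificate for $W$, then
\begin{itemize}
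\item[\textup{(a)}] every trajectory that starts in $X_0$ and is driven by $K$ values from $W$ is safe;
\item[\textup{(b)}] $c\geq\xi$. In particular, the certificate can be false only if $\zeta<1-K\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:levels}, every point where $B<1$ lies in $X_s$. Induction with \eqref{eq:step} thus gives $B(x(k))\leq\gamma+ck<1$ and $x(k)\in X_s$ for $k=0,\dots,K$, which is (a). For (b), let $m=\inf_{\R^n}B$. Since $0\leq m\leq\gamma<1$, also $m=\inf_{X_s}B$. By \eqref{eq:step}, $m+\xi\leq B(x)+c$ on $X_s$. Taking the infimum gives $\xi\leq c$.
\end{proof}

\begin{theorem}
\label{thm:replay}
Let $N\geq K$ and $0\leq\xi<1/K$. Outside an event of probability at most $(1-K\xi)^{\lfloor N/K\rfloor}$, there is no false certificate for $D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:path}(b), we may assume that $\zeta<1-K\xi$. Fix $\bar x\in X_0$ with $\zeta(\bar x)<1-K\xi$. This choice does not depend on $D$. Cut $q=\lfloor N/K\rfloor$ disjoint blocks of length $K$ from $D$, and let each block drive \eqref{eq:system} from $\bar x$. These $q$ trajectories are independent, so all of them are safe with probability $\zeta(\bar x)^q\leq(1-K\xi)^q$. Outside that event, Lemma~\ref{lem:path}(a) shows that $D$ has no certificate at all.
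\end{proof}

\subsection{The linear program}

We now recall the program of \cite{Source}. Let the polyhedra $Q_i$, $i\in I=\{1,\dots,\ell\}$, cover $\R^n$. Let $I_0$, $I_s$ and $I_u$ index those that meet $X_0$, $X_s$ and $\R^n\setminus X_s$, respectively. As in \cite{Source}, the sets $Q_i\cap X_0$ are polyhedra. A parameter $\theta=(u_i,v_i)_{i\in I}\in\R^{\ell(n+1)}$ defines
\[
b_i(x)=u_i^\top x+v_i,\qquad B_\theta(x)=\max\{b_i(x): i\in I,\ x\in Q_i\}.
\]
The dynamics enter through the over-approximations of \cite[Sections~5.1 and~6]{Source}, of which we need only the following property.

\begin{assump}
\label{ass:cover}
For $i\in I_s$ and $j\in I$, we are given affine maps $f_i^0,f_i^1$ and a rule $w\mapsto\overline Q_{ij}(w)$ that returns a polyhedron in half-space form, all fixed before sampling. Every $x\in X_s$ lies in some $Q_i$ such that $f(x)$ is on the segment from $f_i^0(x)$ to $f_i^1(x)$,\footnote{This is the hypothesis $f(x)\in F(x)$ of \cite[Section~5.1]{Source}. For $n>1$ it is stronger than coordinate-wise bounds on $f$. Our proofs are unchanged if the two maps are replaced by finitely many, such as the corners of a box, whose convex hull contains $f(x)$.} and such that $x\in\overline Q_{ij}(w)$ whenever $f(x)+w\in Q_j$.
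\end{assump}

With its dual variables absorbed into the symbol $\preceq$, the program reads
\begin{equation}
\tag{FSBP}\label{eq:lp}
\begin{aligned}
\min_{\gamma\geq0,\ c\geq0,\ \theta}\quad&\gamma+cK\\
\text{s.t.}\quad&0\preceq_{Q_i}b_i\preceq_{Q_i}M,&&i\in I,\\
&b_i\preceq_{Q_i\cap X_0}\gamma,&&i\in I_0,\\
&1\preceq_{Q_i}b_i,&&i\in I_u,\\
&b_j(f_i^\alpha(\cdot)+w)+\xi\preceq_{\overline Q_{ij}(w)}b_i+c,\quad&&(i,j)\in I_s\times I,\ \alpha\in\{0,1\},\ w\in D.
\end{aligned}
\end{equation}
It has $d=2+\ell(n+1)$ primal variables. We denote its infimum by $J(D)$ and, following \cite{Source}, take $J$ to be measurable.

\begin{lemma}
\label{lem:lp}
Under Assumption~\ref{ass:cover}, if $(\gamma,c,\theta)$ is feasible for \eqref{eq:lp} with cost less than one, then $(B_\theta,\gamma,c)$ is a certificate for $D$.
\end{lemma}

\begin{proof}
The first three rows of constraints give $B_\theta\geq0$ and \eqref{eq:levels}. Given $x\in X_s$ and $w\in D$, take $i$ from Assumption~\ref{ass:cover}, and let $j$ attain the maximum that defines $B_\theta(f(x)+w)$. Then $x\in\overline Q_{ij}(w)$. Since $b_j$ is affine,
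\[
B_\theta(f(x)+w)\leq\max_{\alpha\in\{0,1\}}b_j(f_i^\alpha(x)+w)\leq b_i(x)+c-\xi\leq B_\theta(x)+c-\xi .\qedhere
\]
\end{proof}

\subsection{The safety guarantee}

The following theorem is \cite[Corollary~1]{Source}. It does not need the assumptions made there that the feasible set has an interior point and that the optimiser is unique.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:cover} hold, and fix $\epsilon\in(0,1)$, $M\geq1$ and $\xi\geq M\epsilon/(1-\epsilon)$. Then, for all $N,K\geq1$,
\[
\PP\{\zeta\geq1-J(D)\}\geq1-\beta,\qquad\text{where}\quad
\beta=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.
\]
\end{theorem}

\begin{proof}
If $\zeta<1-J(D)$, then $D$ has a false certificate by Lemma~\ref{lem:lp}. By Lemma~\ref{lem:path}(b), we may therefore assume that $\zeta<1-K\xi$. With $s=\epsilon/(1-\epsilon)$, we then have $\epsilon\leq s\leq\xi<1/K$.

\emph{Case $N\geq K$.} Write $N=qK+r$ with $0\leq r<K$. By Theorem~\ref{thm:replay}, it suffices to check that $(1-K\xi)^q\leq\beta$. Since $rs<1$ and $2r\leq N$, we have $e^{rs}\leq1+2rs\leq1+Ns$. Keeping the first two terms of $\beta$ gives
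\[
\beta\geq\frac{1+Ns}{(1+s)^N}\geq e^{rs-Ns}=e^{-qKs}\geq(1-K\xi)^q .
\]

\emph{Case $N<K$.} If $N<d$ then $\beta=1$, so let $d\leq N<K$. For a noise value $w$, let $C(w)\subseteq\R^{d-1}$ be the set of pairs $(c,\theta)$ that extend to a feasible point of cost less than one for the program with the single sample $w$. This set is a projection of a convex set, so it is convex. Because $\gamma$ does not occur in the sample constraints, a list $W$ has $J(W)<1$ exactly when the sets $C(w)$, $w\in W$, have a common point.

Fix $\bar x\in X_0$ with $\zeta(\bar x)<1-K\epsilon$, and drive \eqref{eq:system} from $\bar x$ with $K$ independent noise values. With probability at least $K\epsilon$, the trajectory is unsafe. In that event the $K$ sets $C(w)$ have no common point, by Lemmas~\ref{lem:path}(a) and~\ref{lem:lp}, and by Proposition~\ref{prop:helly} some $d$ of them have none. An independent, uniformly random choice of $N$ of the $K$ indices contains these $d$ with probability $\binom Nd/\binom Kd$. The chosen values have the law of $D$, and hence
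\[
\PP\{J(D)\geq1\}\ \geq\ K\epsilon\,\frac{\binom Nd}{\binom Kd}\ \geq\ \binom Nd\epsilon^d\ \geq\ 1-\beta .
\]
The second inequality uses $\binom Kd\epsilon^d\leq(K\epsilon)^d\leq K\epsilon$. The third is the union bound for at least $d$ successes in $N$ trials with success probability $\epsilon$. Finally, $J(D)\geq1$ implies $\zeta\geq1-J(D)$.
\end{proof}

\begin{remark}[Sample size]
Take $\epsilon=0.005$, $M=1$, $\xi=\epsilon/(1-\epsilon)$ and $K=10$. Theorem~\ref{thm:replay} gives confidence $1-10^{-9}$ from $N=4020$ samples, however the certificate is found. For $\ell=1000$ and $n=3$, the size of the largest benchmark in \cite{Source}, we have $d=4002$. Markov's inequality then shows that $1-\beta<1/2$ for every $N\leq4\cdot10^5$.
\end{remark}

\begin{remark}[Sharpness]
Let $n=1$, $f=0$, $X_0=\{0\}$ and $X_s=[-1,1]$. Let $\eta$ be uniform on a symmetric interval with $\PP\{\eta\notin X_s\}=p$. The triple $B=M\mathbf 1_{\R\setminus X_s}$, $\gamma=0$, $c=\xi$ satisfies \eqref{eq:levels}, and it satisfies \eqref{eq:step} exactly when $w\in X_s$.

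For $p=\epsilon$ and $F(x)=\{0\}$, it meets \eqref{eq:chance}, while \eqref{eq:mean} reads $M\epsilon\leq\xi$. So the tightening in Theorem~\ref{thm:inner} cannot be reduced.

Next let $0<K\xi<1$, and choose $p$ so that $\zeta=(1-p)^K$ is just below $1-K\xi$. The triple is then a false certificate with probability $(1-p)^N=\zeta^{N/K}$. So the bound in Theorem~\ref{thm:replay} cannot be improved when $K$ divides $N$.
\end{remark}

\section{Conclusion}

We have derived the safety guarantee of \cite{Source} from the observation that a non-trivial solution of \eqref{eq:lp} protects every $K$-step trajectory assembled from the data. For $N\geq K$, the confidence comes from independent simulations at one bad initial state, and the barrier spares us from having to locate that state.

The argument concerns the bound on $\zeta$, for the program with all $N$ samples. It does not show that the computed function satisfies \eqref{eq:mean}. That intermediate statement \cite[Lemma~2]{Source} is bypassed and not reproved here. The argument also needs $X_0$, $K$ and $\xi$ to be chosen before sampling. It does not cover a controller tuned on the same data, since $\zeta$ would then be random.

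\end{document}
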